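# Federated Causal Inference with Hidden Confounders and Unexplained Site Effects: The Exact Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated estimators of the Average Treatment Effect (ATE) that pool propensity scores rest on two assumptions: all confounders are recorded, and sites do not affect outcomes. We show that heterogeneity in treatment assignment can replace both. Each site may have its own hidden confounders, selection rule and outcome distribution. We require that hidden confounders shift the odds of treatment by at most a factor $\Gamma$, and that these site features be drawn independently of how often the site treats. If local propensity scores are spread over an interval $I$, however short, the ATE can be estimated uniformly consistently. With $K$ sites and unrestricted dependence on covariates, the minimax error is, up to constants,
$$K^{-\theta/2}(\log K)^{-3(1-\theta)/2},$$
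where $\theta$ is a harmonic measure of $I$ in the ellipse with foci $0,1$ and major axis $(\Gamma+1)/(\Gamma-1)$. If sites differ only in their covariates and treatment rates, the total sample size replaces $K$. The optimal estimator needs only membership weights and local propensity scores. A version that does not know $\Gamma$ attains the optimal exponent, and it coincides with Fed-AIPW with probability tending to one when that estimator's assumptions hold.

## 1 Introduction

Estimating the Average Treatment Effect (ATE) from observational data usually requires that every confounder be recorded. Clinical registries rarely meet this requirement, because physicians act on signs that never reach the database. The usual response is a sensitivity analysis, which bounds the strength of hidden confounding and returns an interval for the ATE. That interval does not shrink to a point as data accumulate.

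Multi-site data offer an additional resource, since hospitals treat similar patients at different rates. Khellaf, Bellet and Josse (2025) use this heterogeneity to improve overlap. They average local propensity scores with Membership Weights (MW), the probabilities of each site given the covariates. The resulting federated inverse propensity weighting estimator (Fed-IPW) and its augmented form (Fed-AIPW) improve on meta-analysis. Their analysis assumes unconfoundedness and the absence of site effects, and they note that the advantage fades when site effects are unexplained. We ask what the same heterogeneity can deliver when both assumptions fail.

**Contributions.** Our main result (Theorem 3) is the minimax rate for the ATE under hidden confounding and random site effects, including its logarithmic factor. It imposes no outcome model, no homogeneity of effects and no parametric law for the confounder. No site needs to treat nearly all or nearly none of its patients.

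The proof rests on a structural property of Rosenbaum's sensitivity model. As a function of a site's propensity score, the mean outcome in each arm extends to a bounded holomorphic function on an ellipse that depends only on $\Gamma$. Its value at a focus is the counterfactual mean (Theorem 2). We show that no confounder creates worse than square-root behavior on the boundary, and that mixtures of binary confounders attain this limit. We then treat estimated nuisance functions (Theorem 4) and unknown $\Gamma$ (Theorem 5).

**Related work.** Federated causal methods such as Xiong et al. (2023) and Han et al. (2025) assume unconfoundedness. Sensitivity analysis gives bounds (Rosenbaum, 2002; Jun and Zincenko, 2026). Karlsson and Krijthe (2023) use independently varying mechanisms across environments to detect hidden confounding. We use a similar assumption to remove its bias.

Without site effects, the site is an instrument. General selection models then identify the ATE when the propensity score ranges over all of $(0,1)$ (Heckman and Vytlacil, 2005). With a limited range, one imposes a parametric curve or reports bounds (Brinch et al., 2017; Mogstad et al., 2018). Additive selection identifies the ATE (Wang and Tchetgen Tchetgen, 2018), and multiplicative selection identifies the effect on the treated (Liu et al., 2025). For logistic selection, Tchetgen Tchetgen (2024) identifies a subgroup effect, and Sun et al. (2018) obtain identification when the hidden variable is the outcome itself. Smoothness of logit mixtures also underlies the identification result of Fox et al. (2012).

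Our sites need not be valid instruments. Our independence assumption follows those of Kolesár et al. (2015) on direct effects and of Chan et al. (2022) on physician skill. The closest method is that of Arnold et al. (2022), who extrapolate outcomes across judges to a judge who releases everyone. None of these works gives a minimax rate for such an extrapolation.

Fractional-power error for least-squares extrapolation of a function *assumed* to be analytic is known (Demanet and Townsend, 2019). Here analyticity is derived from the causal model, and the lower bound must be realized by actual confounders. We also borrow bias–variance optimal weighting from Donoho (1994), and the device of hiding a mixture in fine covariate cells from Robins and Ritov (1997).

## 2 Preliminaries

### 2.1 Multi-Site Observational Data with Hidden Confounders

A patient has covariates $X\in\mathbb R^d$, a site $H\in[K]$, a treatment $W\in\{0,1\}$ and potential outcomes $Y(0),Y(1)\in[-1,1]$. The observed outcome is $Y=Y(W)$. Write
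$$\omega_k(x)=\mathbb P(H=k\mid X=x),\qquad e_k(x)=\mathbb P(W=1\mid X=x,H=k),\qquad \rho_k=\mathbb P(H=k),$$
and set $q_{1k}=\omega_ke_k$ and $q_{0k}=\omega_k(1-e_k)$. We call the law of $(X,H,W)$ the *design* and treat it as fixed.

**Assumption 1 (Bounded hidden confounding).** There is an unobserved $U$ with $|U|\le\frac12\log\Gamma$ such that
$$\operatorname{logit}\mathbb P(W=1\mid X,H=k,U,Y(0),Y(1))=a_k(X)+U .$$

This is Rosenbaum's model within each site. The variable $U$ is the hidden part of the log-odds and may summarize any number of confounders. Deterministic policies correspond to $a_k=\pm\infty$.

The *mechanism* of site $k$ is the map $x\mapsto M_k(x)$, where $M_k(x)$ is the law of $(U,Y(0),Y(1))$ given $X=x$ and $H=k$. Any mechanism is compatible with any design, because exactly one value of $a_k(x)$ produces the score $e_k(x)$.

**Assumption 2 (Exchangeable sites).** Given the design, $M_1,\dots,M_K$ are independent draws from an unknown law $\Pi$.

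Given the mechanisms, we observe $n$ i.i.d. patients. The target is the ATE in the participating sites,
$$\tau=\mathbb E[Y(1)-Y(0)\mid M_1,\dots,M_K].$$

For a law $Q$ of $(U,Y(0),Y(1))$ and $p\in(0,1)$, let $\pi_p=\operatorname{expit}(a+U)$, with $a$ chosen so that $\mathbb E_Q\pi_p=p$. Define the *outcome curves*
$$\mu_1^Q(p)=\frac{\mathbb E_Q[Y(1)\pi_p]}{p},\qquad \mu_0^Q(p)=\frac{\mathbb E_Q[Y(0)(1-\pi_p)]}{1-p},$$
extended by continuity to $[0,1]$. Then $\mu_w^Q(w)=\mathbb E_QY(w)$. With $\mu_{wk}(x,p)=\mu_w^{M_k(x)}(p)$, the mean observed outcome in arm $w$ of site $k$ is $\mu_{wk}(x,e_k(x))$.

For $\sigma\in[0,1]$, let $\mathcal P(\Gamma,\sigma)$ contain the laws $\Pi$ with $\mathbb V[\mu_{wk}(x,p)]\le\sigma^2$ for all $w,x,p$. The value $\sigma=1$ leaves site effects unrestricted. The main model of Khellaf et al. is the case $\Gamma=1$, $\sigma=0$. The effective noise level is
$$\varepsilon=\Big(\frac1n+\sigma^2\max_k\rho_k\Big)^{1/2}.$$

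**Remark (Role of Assumption 2).** The assumption fits settings where resources or custom fix how many patients are treated, and clinical judgment decides which ones. It is specific to the odds-ratio scale, and it cannot simply be dropped. Let $Y(1)=\pm1$ with equal probability, and let site $k$ treat with probability $e_k(1+tY(1))$. For small $t$ and scores bounded away from one, Assumption 1 holds. Yet the data have the same law as in an unconfounded study with $\mathbb EY(1)=t$.

### 2.2 Weighting Estimators

For real weight functions $\alpha_{wk}$, define
$$\hat\tau(\alpha)=\frac1n\sum_{i=1}^n(2W_i-1)\,\alpha_{W_iH_i}(X_i)\,Y_i .$$
Its overlap and its worst-case confounding bias are $\mathcal O(\alpha)=\mathbb E[\alpha_{WH}(X)^2]$ and
$$\mathcal B_\Gamma(\alpha)=\sum_{w}\mathbb E\sup_Q\Big|\sum_kq_{wk}(X)\alpha_{wk}(X)\mu_w^Q(e_k(X))-\mu_w^Q(w)\Big|.$$
Here and below, $Q$ ranges over laws with $|U|\le\frac12\log\Gamma$.

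**Theorem 1.** *For every design and every $\Pi\in\mathcal P(\Gamma,\sigma)$,*
$$\big(\mathbb E(\hat\tau(\alpha)-\tau)^2\big)^{1/2}\le\mathcal B_\Gamma(\alpha)+\varepsilon\big(\sqrt{\mathcal O(\alpha)}+2\big).\tag{1}$$

The proof is in Appendix A.1. Fed-IPW takes $\alpha_{1k}=1/e$ and $\alpha_{0k}=1/(1-e)$, where $e=\sum_k\omega_ke_k$. In that case $\mathcal O(\alpha)$ is the global overlap of Khellaf et al. Meta-analysis uses $e_k$ in place of $e$.

**Example.** Let $\Gamma=2$, let $U=\pm\frac12\log2$ with equal probability, and let $Y(1)=\operatorname{sign}U$ and $Y(0)=0$. The ATE is zero. With $v=2p-1$, Lemma 1 below gives $\mu_1(p)=(1-v)/(3+\sqrt{8+v^2})$. Every site with a score in $[0.2,0.8]$ overestimates the effect by more than $0.06$, and so do Fed-IPW and meta-analysis. Removing such bias requires negative weights.

## 3 Federated Estimators via Propensity Score Extrapolation

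### 3.1 Oracle Estimators

For $\Gamma>1$, put $\xi=(\Gamma+1)/(\Gamma-1)$ and
$$\mathcal E=\{p\in\mathbb C:\ |p|+|p-1|<\xi\}.$$

**Theorem 2.** *Every outcome curve $\mu_w^Q$ extends holomorphically to $\mathcal E$, and $|\mu_w^Q|\le1$ there.*

The proof is in Appendix A.2. The ellipse cannot be enlarged: by Lemma 1, each non-real boundary point is a branch point for some binary confounder.

To use Theorem 2, we need sites that treat similar patients at different rates. Fix a nondegenerate compact interval $I\subset(0,1)$ and a constant $c_0>0$.

**Assumption 3 (Spread at resolution $h\le|I|$).** For almost every $x$ and every closed interval $I'\subset I$ of length $h$,
$$\sum_k\omega_k(x)\mathbf 1\{e_k(x)\in I'\}\ge c_0h .$$

The sites that cover $I$ may change with $x$, and the others may violate local overlap.

Let $\mathsf E_R$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $R$. For some $R>1$ there is a conformal bijection $\psi:\mathcal E\to\mathsf E_R$, real and increasing on the real axis, with $\psi(I)=[-1,1]$. To construct it, map $\mathcal E$ onto the unit disc so that $I$ becomes $[-k_0,k_0]$. The normalized Riemann map of $\mathsf E_R$ sends $[-1,1]$ to $[-k(R),k(R)]$, where $k(R)$ decreases continuously from $1$ to $0$ (Nehari, 1952, Ch. VI). Choose $R$ with $k(R)=k_0$ and compose.

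Define
$$\theta_w=1-\frac{\operatorname{arccosh}|\psi(w)|}{\log R},\qquad\theta=\min(\theta_0,\theta_1)\in(0,1).$$
The number $\theta_w$ is a harmonic measure: the probability that planar Brownian motion started at $w$ hits $I$ before leaving $\mathcal E$.

Let $T_j$ be the Chebyshev polynomials and let $N$ be the absolute integer of Lemma 2. Let $L$ be the least positive integer with $L^{-3/2}R^{-L}\le\varepsilon$. Set
$$\kappa(p)=\big(\xi^2-(2p-1)^2\big)^N,\qquad\phi(p)=\big(T_j(\psi(p))/\kappa(p)\big)_{0\le j\le L}.$$
We aggregate the local scores into a matrix and define the weights
$$\Sigma_w(x)=\sum_{k:\,e_k(x)\in I}q_{wk}(x)\,\phi(e_k(x))\phi(e_k(x))^\top,$$
$$\alpha^*_{wk}(x)=\mathbf 1\{e_k(x)\in I\}\,\phi(e_k(x))^\top\Sigma_w(x)^{-1}\phi(w).\tag{2}$$
If one takes $\phi\equiv1$ and keeps all sites, then $\Sigma_1$ is the global propensity score and (2) gives Fed-IPW.

**Theorem 3 (Minimax rate).** *Fix $\Gamma>1$, $I$, $c_0$ and $C_0\ge1$, and let*
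$$\Delta(\varepsilon)=\varepsilon^{\theta}\,\big(\log(1/\varepsilon)\big)^{-3(1-\theta)/2}.$$
*There are $c,C>0$, depending only on these quantities, such that the following holds whenever $\varepsilon\le c$.*

*(i) Under Assumption 3 with $h\le c/\log^2(1/\varepsilon)$,*
$$\sup_{\Pi\in\mathcal P(\Gamma,\sigma)}\big(\mathbb E(\hat\tau(\alpha^*)-\tau)^2\big)^{1/2}\le C\Delta(\varepsilon).$$

*(ii) Suppose that $X$ has no atoms and that all local scores lie in $I$. Suppose also that either $\sigma^2\max_k\rho_k\le1/n$, or the $e_k$ are constant in $x$ and $\max_k\rho_k\le C_0/K$. Then every estimator $\hat\tau$, even one that sees the pooled data and knows the design, satisfies*
$$\sup_{\Pi\in\mathcal P(\Gamma,\sigma)}\mathbb E|\hat\tau-\tau|\ge c\Delta(\varepsilon).$$

Theorem 3 is proved in Appendix A.3. For illustration, take continuous covariates, $\omega_k=1/K$, scores equally spaced in $I$, and $n\ge K$.

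- With unrestricted site effects, the minimax error is of order $K^{-\theta/2}(\log K)^{-3(1-\theta)/2}$.
- With a common mechanism and $K\ge C\log^2n$, it is of order $n^{-\theta/2}(\log n)^{-3(1-\theta)/2}$.

Hidden confounding thus slows convergence but leaves no residual bias. One may also choose weights by minimizing the right side of (1). That problem is convex, does not involve $\psi$ or $N$, and inherits the bound in (i).

### 3.2 Federated Estimation

Once a site holds the local score models and the MW model, it can evaluate (2) for its own patients and return a single sum. These are the models that Fed-IPW already exchanges. To absorb their estimation errors, we add an orthogonal correction in the sense of Chernozhukov et al. (2018).

**Local scores and membership weights.** Fit $\hat e_k$ and $\hat\omega_k$ on the $(X,H,W)$ values of a separate training sample. Compute $\hat\alpha$ from (2) with these fits.

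**Outcome models.** Let $\bar\mu_w(x,p)=\mathbb E_\Pi\mu_{wk}(x,p)$. On the training sample, fit $\hat\mu_w$ so that each $\hat\mu_w(x,\cdot)$ is a mixture of outcome curves $\mu_w^Q$.

Write $\hat e=\hat e_H(X)$, $\hat\pi_1=\hat e$ and $\hat\pi_0=1-\hat e$. Let $\hat\tau_{\rm aug}$ be the average over the $n$ evaluation patients of
$$\hat\mu_1(X,1)-\hat\mu_0(X,0)+\sum_w(2w-1)\hat\alpha_{wH}(X)\Big[\mathbf 1\{W=w\}\big(Y-\hat\mu_w(X,\hat e)\big)-\hat\pi_w\,\partial_p\hat\mu_w(X,\hat e)(W-\hat e)\Big].$$
With $D_w=\bar\mu_w-\hat\mu_w$, measure the nuisance error by $\delta^4=\mathbb E\sum_k\hat\omega_k(X)d_k(X)^4$, where
$$d_k=|\omega_k/\hat\omega_k-1|+|e_k-\hat e_k|+\sum_w\big(|D_w|+|\partial_pD_w|\big)(\cdot,\hat e_k).$$

**Theorem 4.** *Let $\varepsilon\le c$. Suppose that, almost surely, the fitted design satisfies the condition of Theorem 3(i) and $\omega_k\le C_0\hat\omega_k$ for all $k$. Then, for $\Pi\in\mathcal P(\Gamma,\sigma)$,*
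$$\mathbb E|\hat\tau_{\rm aug}-\tau|\le C(1+\delta^2/\varepsilon)\,\Delta(\varepsilon).$$

The proof is in Appendix A.4. Nuisance errors of order $n^{-1/4}$ therefore preserve the oracle rate. The outcome models need only be accurate at the fitted scores.

### 3.3 Accommodating an Unknown Confounding Strength

We select $\Gamma$ by the method of Lepski (1990). Let $\mathcal R(\Gamma)$ be the infimum over $\alpha$ of the right side of (1). Put $\ell=\lceil\log(1/\varepsilon)\rceil$ and $\Gamma_j=1+j/\ell$ for $1\le j\le\ell^2$. Let $\hat\tau_j$ use weights that attain $\mathcal R(\Gamma_j)$ within a factor of two. Let $\hat\tau_0$ be any baseline estimator, such as Fed-AIPW. Choose the least $\hat\jmath\ge0$ such that
$$|\hat\tau_{\hat\jmath}-\hat\tau_l|\le2\ell^2\mathcal R(\Gamma_l)\quad\text{for all }l>\hat\jmath .$$

**Theorem 5.** *Let $\varepsilon\to0$, and let Assumption 3 hold with $h\ell^2\to0$.*

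*(i) For any fixed $1\le\Gamma<\Gamma'$, uniformly over $\mathcal P(\Gamma,\sigma)$, we have $\hat\tau_{\hat\jmath}-\tau=O_P(\ell^2\varepsilon^{\theta(\Gamma')})$.*

*(ii) If $\Gamma=1$ and $\hat\tau_0-\tau=O_P(\varepsilon)$, then $\mathbb P(\hat\tau_{\hat\jmath}=\hat\tau_0)\to1$.*

The proof is in Appendix A.5. Since $\theta$ is continuous in $\Gamma$, one estimator attains the optimal exponent for every confounding strength. Under the assumptions of Khellaf et al., it retains the limit distribution of Fed-AIPW.

## 4 Values of the Exponent

Let $I$ be centered at $1/2$ with length $\gamma$. In the coordinate $v=2p-1$, the domain $\mathcal E$ lies between two ellipses with foci $\pm\gamma$. The inner one has semi-minor axis $\sqrt{\xi^2-1}$, and the outer one has semi-major axis $\xi$. Monotonicity of harmonic measure gives
$$1-\frac{\operatorname{arccosh}(1/\gamma)}{\operatorname{arcsinh}(\sqrt{\xi^2-1}/\gamma)}\le\theta\le1-\frac{\operatorname{arccosh}(1/\gamma)}{\operatorname{arccosh}(\xi/\gamma)}.$$

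| Range of local scores | $\Gamma=1.25$ | $\Gamma=2$ | $\Gamma=4$ |
|---|---|---|---|
| $[0.2,0.8]$ | 0.67–0.68 | 0.51–0.53 | 0.28–0.35 |
| $[0.1,0.9]$ | 0.77–0.78 | 0.64–0.66 | 0.46–0.50 |

*Table 1: Intervals containing $\theta$. The parametric rate corresponds to $\theta=1$.*

## 5 Conclusion, Limitations and Future Work

Across exchangeable sites, variation in treatment rates removes bounded hidden confounding, at a rate that we determine up to constants. The required weights use the same models as propensity score aggregation.

Assumption 2 is substantive: it fails if hospitals that treat more often also have systematically better outcomes. The rate is slow when confounding is strong or scores vary little, and with large site effects it requires many sites. We have not optimized constants or run experiments. Finally, the lower bound uses mechanisms that vary irregularly with a continuous covariate. The upper bound also covers smooth mechanisms and discrete covariates, but we do not know whether it is sharp for them.

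## References

- Arnold, D., Dobbie, W. and Hull, P. (2022). Measuring racial discrimination in bail decisions. *Amer. Econ. Rev.*
- Brinch, C., Mogstad, M. and Wiswall, M. (2017). Beyond LATE with a discrete instrument. *J. Polit. Econ.*
- Chan, D., Gentzkow, M. and Yu, C. (2022). Selection with variation in diagnostic skill. *Q. J. Econ.*
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.*
- Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.*
- Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*
- Fox, J., Kim, K., Ryan, S. and Bajari, P. (2012). The random coefficients logit model is identified. *J. Econometrics.*
- Han, L. et al. (2025). Federated adaptive causal estimation (FACE) of target treatment effects. *JASA.*
- Heckman, J. and Vytlacil, E. (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica.*
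- Jun, S. J. and Zincenko, F. (2026). Sensitivity analysis for the average treatment effect under discrete unobserved confounders. arXiv:2606.22255.
- Karlsson, R. and Krijthe, J. (2023). Detecting hidden confounding in observational data using multiple environments. *NeurIPS.*
- Khellaf, R., Bellet, A. and Josse, J. (2025). Federated causal inference on multi-site observational data via propensity score aggregation. arXiv:2505.17961.
- Kolesár, M. et al. (2015). Identification and inference with many invalid instruments. *J. Bus. Econ. Statist.*
- Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
- Liu, J. et al. (2025). The multiplicative instrumental variable model. arXiv:2507.09302.
- Mogstad, M., Santos, A. and Torgovitsky, A. (2018). Using instrumental variables for inference about policy relevant treatment parameters. *Econometrica.*
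- Nehari, Z. (1952). *Conformal Mapping.*
- Plackett, R. (1965). A class of bivariate distributions. *JASA.*
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*
- Rosenbaum, P. (2002). *Observational Studies.*
- Sun, B. et al. (2018). Semiparametric estimation with data missing not at random using an instrumental variable. *Statist. Sinica.*
- Szegő, G. (1975). *Orthogonal Polynomials.*
- Tchetgen Tchetgen, E. (2024). The nudge average treatment effect. Preprint.
- Thale, J. (1956). Univalence of continued fractions and Stieltjes transforms. *Proc. AMS.*
- Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *JRSS B.*
- Xiong, R. et al. (2023). Federated causal inference in heterogeneous observational data. *Stat. Med.*

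## A Proofs

Constants $c,C$ depend only on $\Gamma,I,c_0,C_0$ and may change from line to line. In A.2 and in Lemmas 1–3, functions of $p$ are written in the coordinate $v=2p-1$. In that coordinate $\mathcal E=\mathsf E_{1/r}$, where
$$r=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1},\qquad\xi=\frac{1+r^2}{2r},\qquad\sqrt{\xi^2-1}=\frac{1-r^2}{2r}.$$
Let $J(z)=(z+1/z)/2$, and define $\Psi$ by $J(\Psi)=\psi$ and $|\Psi|\ge1$. Both ellipses have analytic boundaries. Hence $\psi$ and $\Psi$ extend across $\partial\mathcal E$ with nonzero derivative, and $|\Psi|=R$ on $\partial\mathcal E$.

### A.1 Proof of Theorem 1

Given the mechanisms, $\hat\tau(\alpha)$ has variance at most $\mathcal O(\alpha)/n$ and mean $\sum_kV_k$, where
$$V_k=\sum_w(2w-1)\,\mathbb E_X\big[q_{wk}\alpha_{wk}\,\mu_{wk}(X,e_k(X))\big].$$
The $V_k$ are independent. By the Minkowski and Cauchy–Schwarz inequalities,
$$\mathbb V[V_k]\le\sigma^2\Big(\sum_w\mathbb E[q_{wk}|\alpha_{wk}|]\Big)^2\le\sigma^2\rho_k\sum_w\mathbb E[q_{wk}\alpha_{wk}^2].$$
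Hence $\mathbb V[\hat\tau(\alpha)]\le\varepsilon^2\mathcal O(\alpha)$. In the same way, $\mathbb V[\tau]\le4\sigma^2\sum_k\rho_k^2\le4\varepsilon^2$.

The function $\bar\mu_w(x,\cdot)=\mathbb E\mu_{wk}(x,\cdot)$ does not depend on $k$ and is a mixture of outcome curves. Therefore $|\mathbb E\hat\tau(\alpha)-\mathbb E\tau|\le\mathcal B_\Gamma(\alpha)$. The triangle inequality gives (1). ∎

### A.2 Proof of Theorem 2

Put $z=\tanh(a/2)$ and $\beta=\tanh(U/2)\in[-r,r]$. Then
$$2\operatorname{expit}(a+U)-1=g_\beta(z):=\frac{z+\beta}{1+\beta z}.$$
So $v=G(z):=\mathbb E g_\beta(z)$, and $G$ is holomorphic for $|z|<1/r$.

We first invert $G$ on $\mathcal E$; compare Thale (1956) on the univalence of Stieltjes transforms. Direct calculation gives
$$G(z)=J(z)+zJ'(z)\Phi(z),\qquad\Phi(z)=\mathbb E\frac{1-\beta z}{1+\beta z},\qquad\operatorname{Re}\Phi>0.\tag{3}$$
Let $1<\varrho<1/r$ and $|z|=\varrho$. The vector $zJ'(z)$ is an outward normal to the convex set $\mathsf E_\varrho$ at $J(z)$. Thus, for every $t\in[0,1]$, the point $J(z)+zJ'(z)(1-t+t\Phi(z))$ lies outside $\overline{\mathsf E}_\varrho$. This is a homotopy from the identity to $G$ on the circle $|z|=\varrho$, and that circle encloses $\mathsf E_\varrho$.

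By the argument principle, $G$ takes each value in $\mathsf E_\varrho$ exactly once in $|z|<\varrho$, counting multiplicity. Letting $\varrho\uparrow1/r$ gives a holomorphic inverse $z(v)$ on $\mathcal E$. It agrees with the real inverse on $(-1,1)$.

Next, $1\pm g_\beta(z)=(1\pm z)(1\pm\beta)/(1+\beta z)$. It follows that
$$\mu_w^Q=\frac{P_+-P_-}{P_++P_-},\qquad P_\pm=\mathbb E\,\frac{(1\pm Y(w))(1+(2w-1)\beta)}{1+\beta z(v)}.$$
The points $1+\beta z$ lie on the segment joining $1-rz$ to $1+rz$. This segment subtends an angle less than $\pi/2$ at the origin, because $\operatorname{Re}\frac{1+rz}{1-rz}>0$. The numerators in $P_\pm$ are nonnegative, so $P_+$ and $P_-$ lie in a common cone of opening less than $\pi/2$. They are not both zero. Hence $P_++P_-\ne0$ and $|P_+-P_-|\le|P_++P_-|$. ∎

### A.3 Proof of Theorem 3

We use three lemmas. The first represents any confounder as a binary one with a complex-valued mean $S$. Write $b=\beta/r\in[-1,1]$, $\zeta=rz$ and $S=\mathbb Eg_b(\zeta)$. Note that $|\zeta|<1$ and $|g_b(\zeta)|\le1$.

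**Lemma 1.** *With $A=(1-r^2)z/(1-\zeta^2)$ and $B=r(1-z^2)/(1-\zeta^2)$,*
$$G=A+BS,\qquad\Phi=\frac{1+\zeta^2-2\zeta S}{1-\zeta^2},\tag{4}$$
$$(\xi^2-1)\Phi^2=S^2-2\xi GS+G^2+\xi^2-1.\tag{5}$$
*Moreover, for each $u\notin\mathcal E$ with $\operatorname{Im}u\ge0$, there is a confounder $U$ with at most two values and $|U|\le\frac12\log\Gamma$, such that $Y(1)=\operatorname{sign}U$ has the curve*
$$\mu^u(v)=\frac{|1+u|-|v-u|}{1+v},\qquad-1<v\le1.\tag{6}$$

Formula (6) is a geometric form of the $2\times2$ table formula of Plackett (1965).

*Proof.* Clearing denominators gives
$$g_\beta(z)=A+Bg_b(\zeta),\qquad\frac{1-b\zeta}{1+b\zeta}=\frac{1+\zeta^2-2\zeta g_b(\zeta)}{1-\zeta^2},$$
which yields (4). After substituting (4), both sides of (5) are quadratics in $S$ with leading coefficient $A^2$. Both equal $(\xi^2-1)(1\mp\zeta)^2/(1\pm\zeta)^2$ at $S=\pm1$. This proves (5).

Write $u=\xi's+i\sqrt{(\xi'^2-1)(1-s^2)}$ with $\xi'\ge\xi$ and $s\in[-1,1]$. The value $\xi'$ corresponds to some $\Gamma'\le\Gamma$, so it suffices to treat $\xi'=\xi$. Let $b=\pm1$ have mean $s$. Then $S=s$, and for real $v$, (5) reads $\sqrt{\xi^2-1}\,\Phi=|v-u|$. By (4), $As+B=\xi-\sqrt{\xi^2-1}\,\Phi$. Therefore
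$$(1+v)\mu_1=\mathbb E[b(1+A+Bb)]=s+\xi-|v-u|.$$
Finally, $s+\xi=|1+u|$. ∎

**Lemma 2.** *There is an absolute integer $N$ such that, with $\kappa=(\xi^2-v^2)^N$, every outcome curve $\mu$ satisfies*
$$\kappa\mu=\sum_{j\ge0}c_jT_j(\psi)\ \text{ on }\mathcal E,\qquad|c_j|\le CR^{-j}(j+1)^{-3/2}.$$

*Proof.* Let $t_0=\log(1/r)$ and $0<t\le t_0/2$. Consider the inner ellipse $\mathcal C_t$ parametrized by $v=\cos(\varphi-i(t_0-t))$. By symmetry, take $0<\varphi<\pi$, so that $\operatorname{Im}v\asymp\sin\varphi$. All functions of $z$ are evaluated at $z(v)$. Write $x\preceq y$ if $x\le C(\sin\varphi)^{-m}y$ for some absolute integer $m$.

*Step 1: denominators.* By (5), $\Phi$ is bounded. If $|1-\zeta|\le\frac12$, then (3) gives $v=\xi+\sqrt{\xi^2-1}\,\Phi+O(|1-\zeta|)$. Since $\operatorname{Re}\Phi>0$, we get $\xi-\operatorname{Re}v\le C|1-\zeta|$. Also $(\operatorname{Im}v)^2\le C(\xi-\operatorname{Re}v)$ in $\mathcal E$. The same argument applies near $\zeta=-1$. Hence, for all $b\in[-1,1]$,
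$$|1+b\zeta|\ge\tfrac12\min_\pm|1\pm\zeta|\ge c(\operatorname{Im}v)^2 .$$
Furthermore,
$$\operatorname{Im}v=\operatorname{Im}z\;\mathbb E\frac{1-\beta^2}{|1+b\zeta|^2},\qquad\operatorname{Im}S=\operatorname{Im}\zeta\;\mathbb E\frac{1-b^2}{|1+b\zeta|^2}.$$
These identities give $\operatorname{Im}\zeta>0$, $1\preceq\operatorname{Im}\zeta$ and $0\le\operatorname{Im}S\le r\operatorname{Im}v$.

*Step 2: a lower bound on $\Phi$.* The right side of (5) factors as $(S-S_1)(S-S_2)$, where
$$S_1=\cos(\varphi+it),\qquad S_2=\cos(\varphi-i(2t_0-t)).$$
We have $\operatorname{Im}S_1<0$ and $\operatorname{Im}S_2\ge\operatorname{Im}v$. Hence $|S-S_1|\ge\operatorname{Im}S$ and $|S-S_2|\ge(1-r)\operatorname{Im}v$.

Let $s=\mathbb Eb$ and $\eta=\mathbb E(1-b^2)$. From
$$S-s=\mathbb E\frac{\zeta(1-b^2)}{1+b\zeta},\qquad\frac{dS}{dz}=r\,\mathbb E\frac{1-b^2}{(1+b\zeta)^2},$$
we obtain $|S-s|+|dS/dz|\preceq\eta\preceq\operatorname{Im}S$. Therefore
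$$|s-S_1|\preceq|S-S_1|\preceq|\Phi|^2.$$

*Step 3: a lower bound on $G'$.* Differentiating (4) gives
$$G'=\frac{1-r^2}{1-\zeta^2}\Phi+B\frac{dS}{dz},$$
so $|\Phi|\preceq|G'|+\eta$. To control $\eta$, note that
$$1-g_b(\zeta)^2=\frac{(1-b^2)(1-\zeta^2)}{(1+b\zeta)^2},\qquad\operatorname{Re}\big(1-g_b(\zeta)^2\big)\ge2(\operatorname{Im}g_b(\zeta))^2.$$
Since $G'=\mathbb E[(1-\beta^2)/(1+b\zeta)^2]$, it follows that
$$\operatorname{Re}\big[(1-\zeta^2)G'\big]\ge(1-r^2)\,\mathbb E\frac{2(1-b^2)(\operatorname{Im}\zeta)^2}{|1+b\zeta|^4}\ge c\,\eta(\operatorname{Im}\zeta)^2 .$$
The values $b=\pm1$ are covered by continuity. Thus $\eta\preceq|G'|$, and Step 2 gives
$$|s-\cosh t\cos\varphi|+t\preceq|s-S_1|\preceq|G'|^2 .$$

*Step 4: integration.* We have $(1\pm v)\mu=\mathbb E[Y(w)(1\pm g_\beta(z))]$, with the upper sign for $w=1$, and $|1\pm v|\ge c$ on $\mathcal C_t$. By Step 1, the first two derivatives of $g_\beta$ are $\preceq1$ in modulus. Also $z'=1/G'$ and $z''=-G''/G'^3$. Hence, for an absolute integer $N_0$,
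$$|\mu|+|\mu'|+|\mu''|\le C(\sin\varphi)^{-N_0}\big(|s-\cosh t\cos\varphi|+t\big)^{-3/2}.$$
By Theorem 2 and Cauchy's estimates, the left side is also at most $Ct^{-2}$.

Take $N=N_0+4$, and note that $|\xi^2-v^2|\le C(t+\sin\varphi)$. Use the Cauchy bound where $\sin\varphi\le t$ and the displayed bound elsewhere. This gives
$$\int_{\mathcal C_t}\big(|(\kappa\mu)'|+|(\kappa\mu)''|\big)|dv|\le C+C\int_0^\pi\frac{\sin\varphi\,d\varphi}{(|s-\cosh t\cos\varphi|+t)^{3/2}}\le Ct^{-1/2}.$$

*Step 5: coefficients.* The function $(\kappa\mu)\circ\psi^{-1}$ is bounded and holomorphic on $\mathsf E_R$, so it has a Chebyshev expansion with $|c_j|\le CR^{-j}$. This handles bounded $j$. With $\Theta=(\kappa\mu)\circ\psi^{-1}\circ J$, two integrations by parts give
$$c_j=\frac1{\pi i}\oint\Theta(y)y^{-j-1}dy=\frac1{\pi i\,j(j-1)}\oint\Theta''(y)y^{1-j}dy .$$
For large $j$, integrate over $\Psi(\mathcal C_{1/j})$, on which $|y|\ge R(1-C/j)$. The chain rule and Step 4 give $|c_j|\le CR^{-j}j^{-3/2}$. ∎

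The last lemma shows that the power $3/2$ is attained.

**Lemma 3.** *Let $f_L=(\xi^2-v^2)R^{-L}T_L(\psi)$. For large $L$, there is a real signed measure $\lambda$ on $\{u\notin\mathcal E:\operatorname{Im}u\ge0\}$, with total variation $\|\lambda\|\le CL^{3/2}$, such that $f_L=\int\mu^u\,\lambda(du)$ on $(-1,1]$.*

*Proof.* We rotate the ellipse about its major axis and use a Newtonian potential in $\mathbb R^3$. Put $t=1/L$, $\tilde f=(1+v)f_L$ and
$$\mathcal N(v)=\frac{(\operatorname{Re}v)^2}{\xi^2}+\frac{(\operatorname{Im}v)^2}{\xi^2-1},$$
so that $\mathcal E=\{\mathcal N<1\}$. The function $\log(|\Psi|/R)$ is negative in $\mathcal E$ and vanishes with nonzero gradient on the boundary. Since $|T_L(\psi)|\le|\Psi|^L$, we get
$$|\tilde f(v)|\le C|\xi^2-v^2|\,e^{-cL(1+2t-\mathcal N(v))}\quad\text{when }\mathcal N(v)\le1+2t .$$

For $y=(y_0,y_1,y_2)$, let $\varrho=(y_1^2+y_2^2)^{1/2}$ and $\mathcal N(y)=\mathcal N(y_0+i\varrho)$. The classical Laplace–Whittaker integral
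$$F(y)=\frac1{2\pi}\int_0^{2\pi}\tilde f\big(y_0+iy_1\cos\varphi+iy_2\sin\varphi\big)\,d\varphi$$
is real, harmonic and axially symmetric on $\{\mathcal N\le1+2t\}$. It equals $\tilde f$ on the axis.

On the surface $\mathcal N(y)=1+2t$, the point $v=y_0+i\varrho\cos\varphi$ satisfies
$$|\xi^2-v^2|\le C(t+\varrho),\qquad1+2t-\mathcal N(v)=\frac{\varrho^2\sin^2\varphi}{\xi^2-1}.$$
Hence
$$|F|\le C(t+\varrho)\min\{1,(\varrho\sqrt L)^{-1}\}\le CL^{-1/2}$$
on that surface, and the maximum principle extends the last bound to the interior. Interior estimates for harmonic functions then give $|\nabla^jF|\le CL^{j-1/2}$ on $\{\mathcal N\le1+t\}$ for $j\le3$.

Let $\chi$ be a smooth function of $\mathcal N$ that equals $1$ on $\{\mathcal N\le1\}$ and $0$ on $\{\mathcal N\ge1+t\}$, with $|\nabla^j\chi|\le CL^j$. Let $\Lambda$ be the Laplacian of $\chi F$. It is supported in the shell $1\le\mathcal N\le1+t$, with $|\Lambda|\le CL^{3/2}$ and $|\nabla\Lambda|\le CL^{5/2}$.

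For $v\in[-1,1]$, write $u=y_0+i\varrho$ and note that $\varrho/|v-u|=\partial_\varrho|v-u|$. Newton's formula in cylindrical coordinates, followed by an integration by parts, gives
$$\begin{aligned}\tilde f(v)&=-\frac12\iint_{\varrho>0}\frac{\varrho\,\Lambda}{|v-u|}\,d\varrho\,dy_0\\&=\frac12\int\Lambda|_{\varrho=0}\,|v-y_0|\,dy_0+\frac12\iint_{\varrho>0}\partial_\varrho\Lambda\;|v-u|\,d\varrho\,dy_0 .\end{aligned}$$
Write the last line as $-\int|v-u|\,\lambda(du)$. The shell has width $O(1/L)$, so $\|\lambda\|\le CL^{3/2}$. Since $\tilde f(-1)=0$, we have $\int|1+u|\,\lambda(du)=0$. Add this identity, divide by $1+v$ and apply (6). ∎

We now return to the coordinate $p$. The choice of $L$ gives
$$L\asymp\log(1/\varepsilon),\qquad\varepsilon R^{(1-\theta)L}\asymp L^{-3/2}R^{-\theta L}\asymp\Delta(\varepsilon).\tag{7}$$

**Upper bound.** Fix $x$. Let $P$ be a polynomial of degree at most $L$, and let $\|\cdot\|$ be the $L^2[-1,1]$ norm. Expanding in Legendre polynomials gives
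$$\|P'\|\le CL^2\|P\|,\qquad|P(\psi(w))|\le CR^{(1-\theta)L}\|P\|.$$
Indeed, the $j$th orthonormal Legendre polynomial has a derivative of norm $O(j^{3/2})$. At a fixed real $y$ with $|y|>1$, its value is $O(e^{j\operatorname{arccosh}|y|})$ (Szegő, 1975, Theorem 8.21.1).

Split $I$ into intervals of length between $h$ and $2h$. On the image $I''$ of each interval under $\psi$,
$$\int_{I''}P^2\le Ch\min_{I''}P^2+Ch^2\int_{I''}P'^2 .$$
Sum over the intervals and apply Assumption 3. As $hL^2$ is small, the derivative term is absorbed. Since $I$ is bounded away from $0$ and $1$, we obtain
$$\|P\|^2\le C\sum_{k:\,e_k\in I}q_{wk}P(\psi(e_k))^2.$$
The factor $\kappa$ is bounded above and below on $[0,1]$. Thus $\Sigma_w$ is invertible and
$$\sum_kq_{wk}(\alpha^*_{wk})^2=\phi(w)^\top\Sigma_w^{-1}\phi(w)=\sup_{a\ne0}\frac{(a^\top\phi(w))^2}{a^\top\Sigma_wa}\le CR^{2(1-\theta)L}.\tag{8}$$
In particular, $\sum_kq_{wk}|\alpha^*_{wk}|\le CR^{(1-\theta)L}$.

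By construction, $\sum_kq_{wk}\alpha^*_{wk}\phi(e_k)=\phi(w)$. So only the terms $j>L$ of Lemma 2 contribute to the bias, and for every $Q$,
$$\begin{aligned}\Big|\sum_kq_{wk}\alpha^*_{wk}\mu_w^Q(e_k)-\mu_w^Q(w)\Big|&\le C\sum_{j>L}R^{-j}j^{-3/2}\big(R^{(1-\theta)L}+R^{(1-\theta)j}\big)\\&\le CL^{-3/2}R^{-\theta L}.\end{aligned}\tag{9}$$
Theorem 1 and (7)–(9) prove (i).

**Lower bound.** Exchanging the treatment labels if necessary, assume $\theta=\theta_1$. Let $f=c_1L^{-3/2}f_L$ for a small constant $c_1$. After rescaling the measure of Lemma 3, we have $f=\int\mu^u\lambda(du)$ with $\|\lambda\|\le\frac12$. By (7),
$$\sup_I|f|\le Cc_1\varepsilon,\qquad f(1)\ge cc_1\Delta(\varepsilon).$$

Let $Z_1,\dots,Z_K$ be i.i.d. with density $\cos^2(\pi z/2)$ on $[-1,1]$. Under both hypotheses below, $Y(0)=0$ and $Y(1)\in\{-1,1\}$.

- *Null.* We take $U=0$, and $Y(1)$ has mean $\sigma Z_k/2$ in site $k$.
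- *Alternative.* Partition the covariate space into $m$ cells of equal probability. Draw $u_1,\dots,u_m$ independently from $|\lambda|/\|\lambda\|$, and let $\varsigma=d\lambda/d|\lambda|\in\{\pm1\}$. In cell $l$, the confounder is the one that Lemma 1 attaches to $u_l$. Given $U$, the mean of $Y(1)$ in site $k$ is $\sigma Z_k/2+\|\lambda\|\varsigma(u_l)\operatorname{sign}U$.

The null, and the alternative for each fixed $(u_l)$, belong to $\mathcal P(\Gamma,\sigma)$. Under the alternative, the curve $\mu_{1k}(x,\cdot)$ averaged over $(u_l)$ is $\sigma Z_k/2+f$.

The sample $(X_i,H_i,W_i)_i$ has the same law under both hypotheses and is independent of $(u_l)$ and $(Z_k)$. With probability at least $1-n^2/m$, all patients fall in distinct cells. On that event, condition on this sample and on $(Z_k)$, and average over $(u_l)$. The treated outcomes are then independent signs, with means
$$\sigma Z_{H_i}/2\ \text{ under the null},\qquad\sigma Z_{H_i}/2+f(e_{H_i}(X_i))\ \text{ under the alternative}.$$
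The squared Hellinger distance between these laws is at most $Cn\sup_If^2$.

If the $e_k$ are constant, a second bound is available. The two laws arise by applying the same Markov kernel to $(\sigma Z_k/2)_k$ and to $(\sigma Z_k/2+f(e_k))_k$. The square root of the density of $Z_k$ has a square-integrable derivative. So, for $\sigma>0$, the squared Hellinger distance is also at most $CK\sigma^{-2}\sup_If^2$.

Under either condition of (ii), one of these two bounds is at most $Cc_1^2$. For small $c_1$ and large $m$, the two laws of the data are therefore within total variation $\frac12$. Hence every estimator satisfies
$$\mathbb E_{\rm null}|\hat\tau|+\mathbb E_{\rm alt}|\hat\tau-f(1)|\ge f(1)/2 .$$
In $L^1$, the target $\tau$ is within $\varepsilon+m^{-1/2}$ of $0$ under the null, and of $f(1)$ under the alternative. The worst-case risk is thus at least $f(1)/4-\varepsilon-m^{-1/2}$. Let $m\to\infty$. Since $\theta<1$, we have $\varepsilon=o(\Delta(\varepsilon))$, which proves (ii). ∎

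### A.4 Proof of Theorem 4

Put $V=R^{(1-\theta)L}$. Apply (8) to the fitted design. Since $\hat\alpha_{wk}$ vanishes unless $\hat e_k\in I$, we get, pointwise in $x$,
$$\sum_k(\omega_k+\hat\omega_k)\hat\alpha_{wk}^2\le CV^2.$$
By Theorem 2, mixtures of outcome curves and their first two derivatives are uniformly bounded on $[0,1]$. Given the mechanisms and the training sample, the variance of $\hat\tau_{\rm aug}$ is therefore at most $CV^2/n$.

The law of $(X,H,W)$ does not depend on the mechanisms, so $\hat\alpha$ is independent of them. As in A.1, replacing $\mu_{wk}$ by $\bar\mu_w$ in the conditional mean of $\hat\tau_{\rm aug}$ costs at most $C\varepsilon V$ in $L^2$.

After this replacement, fix $x$ and $w$, drop them from the notation, and write $\pi_k=q_{wk}/\omega_k$. The contribution of arm $w$, up to its sign, is
$$\hat\mu(w)+\sum_k\omega_k\hat\alpha_k\Big[\pi_k\big(\bar\mu(e_k)-\hat\mu(\hat e_k)\big)-\hat\pi_k\hat\mu'(\hat e_k)(e_k-\hat e_k)\Big].$$
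A Taylor expansion of $\bar\mu$ at $\hat e_k$ shows that the bracket equals $\hat\pi_kD(\hat e_k)+O(d_k^2)$. With $\hat q_k=\hat\omega_k\hat\pi_k$, the contribution becomes
$$\hat\mu(w)+\sum_k\hat q_k\hat\alpha_kD(\hat e_k)+O\Big(\sum_k\hat\omega_k|\hat\alpha_k|d_k^2\Big).$$
Applying (9) to both $\bar\mu$ and $\hat\mu$ shows that the first two terms sum to $\bar\mu(w)+O(\Delta(\varepsilon))$. By Cauchy–Schwarz, the last term has expected absolute value at most $CV\delta^2$. Finally, $\mathbb E|\tau-\mathbb E\tau|\le2\varepsilon$, and $\varepsilon V\asymp\Delta(\varepsilon)$ by (7). ∎

### A.5 Proof of Theorem 5

The function $\mathcal R$ is nondecreasing and at least $2\varepsilon$. Let $j^*\ge1$ be the first index with $\Gamma_{j^*}\ge\Gamma$. For small $\varepsilon$, it exists and satisfies $\Gamma_{j^*}\le\Gamma'$.

By Theorem 1, Chebyshev's inequality and a union bound, with probability at least $1-4/\ell^2$,
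$$|\hat\tau_l-\tau|\le\ell^2\mathcal R(\Gamma_l)\quad\text{for all }l\ge j^* .$$
On this event $j^*$ passes the selection rule, so $\hat\jmath\le j^*$. Therefore
$$|\hat\tau_{\hat\jmath}-\tau|\le3\ell^2\mathcal R(\Gamma_{j^*})\le3\ell^2\mathcal R(\Gamma').$$
Equations (7)–(9), applied with $\Gamma'$, give $\mathcal R(\Gamma')=O(\varepsilon^{\theta(\Gamma')})$. This proves (i).

If $\Gamma=1$, then $j^*=1$. With probability tending to one, we also have $|\hat\tau_0-\tau|\le\ell^2\varepsilon$. The index $0$ then passes the selection rule, which proves (ii). ∎
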